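# Influence Maximization When Negative Opinions Can Be Observed: The Value of Damage Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the IC-N model of Chen et al. (2011), a customer is satisfied with probability $q$, the quality factor, and a dissatisfied customer starts a cascade of negative opinion. All seeds in that model are placed in advance. We ask how much a company gains if it can watch negative opinions emerge and place new seeds to outrun them. We define the *sentiment gap* as the ratio between the optimal positive influence with and without observing opinions, when who activated whom is observed in both cases. For every influence graph and every downward-closed constraint on the seeds, we show that the gap is at most $1/\max_{j\ge1} j(1-q)q^{j-1}$, which is less than $e$. Over this class of instances the bound is tight for every $q$. For a budget of $k$ seeds and propagation probabilities equal to one, we show that the gap is at most $2$, and that this is tight as $q\to1$. In that setting, a seed set computed in polynomial time and placed in advance obtains half of the influence of any reactive campaign. A common quality factor is essential: with two different quality factors, however close, the gap can be arbitrarily near $k$.

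**keywords:** influence maximization; negative opinions; independent cascade model; adaptive seeding; value of information

## 1 Introduction

A viral marketing campaign can produce complaints as well as recommendations. Chen et al. [7] model this with the *independent cascade model with negative opinions* (IC-N). A person who follows a recommendation likes the product with probability $q$ and otherwise turns negative. A person who is first persuaded by a negative neighbor turns negative without trying the product. Opinions never change, so one defect spoils the entire part of the cascade below it. Chen et al. show that the expected number of positive nodes is submodular in the seed set, and they give algorithms for choosing that set before the campaign begins.

A company need not remain passive once the campaign has begun. Suppose that a diner posts a bad review, and that the review is moving toward a large group of people who have not yet heard of the restaurant. The owner can offer a free meal to someone closer to that group, hoping that good news arrives first. This is worthwhile only where things have gone wrong, so it requires monitoring opinions. How much is such monitoring worth?

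One might expect the gain to grow with the budget, since each additional seed can give a threatened group another chance. Diminishing returns also fail, because an observed complaint makes a nearby seed *more* valuable. We show that the gain is nevertheless bounded by a small constant.

To isolate the value of seeing opinions, we compare two kinds of policies. Both place seeds during the cascade, and both see who was activated, when, and by whom. An *aware* policy also sees who is positive and who is negative, while a *blind* policy does not. The ratio of their optimal values is the *sentiment gap*.

First, we determine the worst-case gap over all influence graphs and all downward-closed constraints on the seeds (Section 3). For each $q\in(0,1)$ it is exactly $1/\beta(q)$, where
$$\beta(q)=\max_{j\ge1}\; j(1-q)q^{j-1}$$
is the largest probability that a batch of products contains exactly one defect. The worst-case gap is $2$ at $q=0.5$ and about $2.58$ at $q=0.9$. It is always less than $e$ and tends to $e$ as $q\to1$.

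Second, we study a budget of $k$ seeds on *deterministic* graphs, in which every propagation probability is one (Section 4). Here blind policies do no better than ordinary seed sets. We show that the gap is at most $2$, and that $2$ is tight as $q\to1$. The upper bound is algorithmic: rounding a linear program gives a seed set with at least half of the value of every aware policy. The greedy algorithm of [7] obtains at least $0.4$ of that value.

Finally, we let quality factors depend on the node (Section 5). Any two distinct values suffice to bring the gap arbitrarily close to $k$.

One case is not settled exactly. For a budget of $k$ seeds together with arbitrary propagation probabilities, our results place the supremum of the gap between $2$ and $e$.

### 1.1 Related work

Kempe, Kleinberg, and Tardos [13] formulate influence maximization for the independent cascade (IC) model. The IC-N model, its live-edge description, and its submodularity are due to Chen et al. [7]. Yang, Wang, and Truong [16] use observed positive and negative opinions to learn diffusion parameters over repeated campaigns. Budak, Agrawal, and El Abbadi [5] seed a counter-campaign against misinformation whose source is exogenous. We know of no earlier bound on the value of reacting to negative opinions that emerge within one's own campaign.

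Golovin and Krause [11] introduce adaptive submodularity and apply it to influence maximization. Tong and Wang [15] allow seeding while a diffusion is in progress. Adaptivity gaps for the IC model are studied in [14, 8, 9, 10]. These works measure the value of observing *activations*, which both of our policies see. The closest to ours is by Chen and Peng [8], who bound the full-adoption gap on out-arborescences between $e/(e-1)$ and $2$. Our Lemma 4.2 adapts their node-by-node comparison with independent rounding. They use the fact that the ancestors of a node form a line, and Lemma 4.1 takes the place of that fact here.

For stochastic monotone submodular maximization with independent elements, the adaptivity gap is $e/(e-1)$ under matroid constraints [2] and $2$ under prefix-closed constraints [3]. These theorems do not apply to reseeding in IC-N, and our lower bounds exceed the corresponding constants. From this literature we borrow the idea of running an adaptive policy on simulated outcomes [12, 3]. The quantity $\beta(q)$ also occurs as the winning probability in Bruss's last-success problem with a long sequence of identical trials [4], and the policy in Lemma 3.2 uses a version of his rule of summing odds to one.

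## 2 The IC-N Model with Reactive Seeding

An influence graph $G=(V,E,p)$ is a directed graph on $n$ nodes with a propagation probability $p(e)$ on each edge. Fix $q\in(0,1)$. We draw the following objects independently:

- a graph $G'$ of *live* edges, containing each edge $e$ independently with probability $p(e)$;
- for each node, a uniformly random order on its in-neighbors;
- for each node, a *coin*, which is *good* with probability $q$ and *bad* otherwise.

All nodes start neutral. At the beginning of step $t=0,1,\dots$, the policy chooses a set $S_t$ of neutral nodes. These seeds are activated at step $t$ and have no parent. Every other neutral node with a live edge from a node activated at step $t-1$ is also activated at step $t$. Its *parent* is the first such in-neighbor in its order.

The *route* of an activated node $v$ is the chain of parents from a seed to $v$, including both ends. The node $v$ is positive if all coins on its route are good, and negative otherwise. Let $\ell(v)$ be the number of nodes on the route. If $v$ is never activated, its route is empty, $\ell(v)=\infty$, and we set $q^\infty=0$.

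The *value* of a policy is the expected number of positive nodes at the end. Policies may be randomized, and each has a finite horizon after which it places no seeds. A *constraint* is a nonempty family $\mathcal F\subseteq2^V$ closed under taking subsets, and we require $\bigcup_tS_t\in\mathcal F$ in every run. A *budget of $k$ seeds*, with $1\le k\le n$, is the constraint $\{S:|S|\le k\}$.

When choosing $S_t$, an *aware* policy knows the activation step, parent, and opinion of every node activated before step $t$. A *blind* policy knows only the steps and parents. A *static* policy seeds only at step $0$, which gives the original IC-N model. We write $\sigma(S)$ for the value of a static seed set $S$. The suprema of the values of the three kinds of policies satisfy
$$\mathrm{OPT}_{st}\le \mathrm{OPT}_{bl}\le \mathrm{OPT}_{aw},$$
and the *sentiment gap* is $\mathrm{OPT}_{aw}/\mathrm{OPT}_{bl}$.

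### 2.1 Interpretation of the model

A blind company can trace referrals, and an aware company can also read what the referrals say. Neither can change an opinion that has been formed. A free trial takes precedence over word of mouth arriving in the same step, but it may itself be defective.

Consider a deterministic path $u_1\to u_2\to u_3$ with many leaves attached to $u_3$, and seed $u_1$. After $u_1$ is seen to be positive, seeding $u_3$ gains $q^2-q^3$ per leaf. If we wait one step and see that $u_2$ is negative, the gain rises to $q^2$. Thus further observations can increase a marginal gain, in contrast to the adaptive submodular setting of [11].

### 2.2 Properties of routes

Let $\mathcal H_t$ consist of $G'$, all the orders, the random bits of the policy, and the coins of the nodes activated before step $t$. It determines $S_0,\dots,S_t$. No other coin has yet been consulted, so we have the following fact.

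> **(F)** Given $\mathcal H_t$, the coins of the nodes that are neutral at the beginning of step $t$ are independent, and each is good with probability $q$.

Fix a node $v$. Let $P_t$ be the route that $v$ would have if no seeds were placed after step $t$, and let $P_{-1}$ be empty. Let $r_t$ be the number of nodes of $P_t$ that are neutral at the beginning of step $t$, with $r_t=\infty$ if $P_t$ is empty. Coins affect activations only through the choices of the policy, so $P_t$ and $r_t$ are determined by $\mathcal H_t$. We say that there is a *restart* at step $t$ if $P_t$ starts in $S_t$. In that case $r_t$ is the number of nodes of $P_t$.

**LEMMA 2.1.** *If there is no restart at step $t$, then $P_t=P_{t-1}$. For $t\ge1$ we have $r_t\le\max(r_{t-1}-1,0)$, with equality if there is no restart at step $t$.*

*Proof.* Call the process with seeds $S_0,\dots,S_t$ run $t$. In it, a node $w$ is activated at step
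$$\tau_t(w)=\min\{i+d_{G'}(s,w): i\le t,\ s\in S_i\},$$
where $d_{G'}$ is the distance in $G'$. Hence $\tau_t\le\tau_{t-1}$. In particular, if $P_t$ is empty then so is $P_{t-1}$.

Suppose that $P_t=(w_0,\dots,w_m)$ with $w_0\in S_i$ and $i<t$. This path is also available in run $t-1$, so $\tau_{t-1}(w_h)=\tau_t(w_h)=i+h$ for all $h$. For $h\ge1$, the node $w_h$ is not a seed in either run. Its candidate parents are its live in-neighbors activated at step $i+h-1$. A candidate $z$ in run $t-1$ is still a candidate in run $t$, because
$$i+h-1=\tau_t(w_h)-1\le\tau_t(z)\le\tau_{t-1}(z)=i+h-1.$$
The node $w_{h-1}$ is a candidate in both runs and is first in the larger candidate set. It is therefore the parent in both, and $P_{t-1}=P_t$.

The nodes of $P_t$ are activated in consecutive steps, starting no later than step $t$. So $r_t=\max(\tau_t(v)-t+1,0)$, which gives the second assertion. □

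Thus a policy can replace the route to $v$ only by an entirely untested route that arrives no later.

**LEMMA 2.2.** *The value of a blind policy is $\sum_v\mathrm E[q^{\ell(v)}]$. On a deterministic graph, $\mathrm{OPT}_{bl}=\mathrm{OPT}_{st}$ for every constraint.*

*Proof.* Under a blind policy the routes are independent of the coins, which gives the formula. On a deterministic graph with distance $d$, the formula gives $\sigma(S)=\sum_vq^{d(S,v)+1}$, as in [7]. If $S=\bigcup_tS_t$, then $S\in\mathcal F$ and $\ell(v)\ge d(S,v)+1$. So a blind policy has value at most $\mathrm E[\sigma(S)]\le\mathrm{OPT}_{st}$. □

## 3 The Sentiment Gap in General Graphs

The formula of Lemma 2.2 fails for aware policies, which tend to keep good routes and replace bad ones. The next lemma bounds this selection effect, however many restarts occur.

**LEMMA 3.1.** *For every aware policy, node $v$, and integer $j\ge1$,*
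$$j(1-q)q^{j-1}\cdot\Pr[v\text{ is positive}]\le \mathrm E[q^{\ell(v)}].$$

*Proof.* Let $C=1/(j(1-q)q^{j-1})$. Split step $t$ into two halves. In the first, $S_t$ is chosen and the current route changes from $P_{t-1}$ to $P_t$. In the second, we expose the coins of the nodes activated at step $t$.

Describe a nonempty current route by $(a,r,\chi)$. Here $a$ and $r$ count its exposed and unexposed coins, and $\chi\in\{0,1\}$ indicates that all its exposed coins are good. Define
$$\Phi=q^r\left(\chi\,\frac{\min(a,j)}{j}-Cq^{\max(a,j)}\right),$$
and let $\Phi=0$ for the empty route. Initially $\Phi=0$. We show that neither half of a step increases its expectation.

In the first half, by Lemma 2.1, $\Phi$ changes only at a restart. The new state is $(0,r',1)$, with potential $-Cq^{r'+j}<0$. If the old route was empty, this is a decrease. If the old state was $(a,r,\chi)$, then $r'\le r$ by Lemma 2.1, and
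$$-Cq^{r'+j}\le-Cq^{r+\max(a,j)}\le\Phi_{\mathrm{old}}.$$

In the second half, nothing changes if the route is empty or $r=0$. Otherwise exactly one of its coins is exposed. The state becomes $(a+1,r-1,\chi\xi)$, where $\xi\in\{0,1\}$ has conditional mean $q$ by (F). If $a\ge j$, the expected new potential is
$$q^{r-1}(\chi q-Cq^{a+1})=\Phi.$$
If $a<j$, the expected change is
$$\frac{q^r\chi}{j}-Cq^{r+j-1}(1-q)=\frac{q^r(\chi-1)}{j}\le0.$$

The process ends within a bounded number of steps, so $\mathrm E[\Phi_{\mathrm{end}}]\le0$. It remains to show that
$$\Phi_{\mathrm{end}}\ge\mathbf 1[v\text{ is positive}]-Cq^{\ell(v)}.$$
For an empty route both sides are zero. Otherwise the final state is $(\ell,0,\chi)$, where $\ell=\ell(v)$ and $\chi$ indicates that $v$ is positive. If $\ell\ge j$, the two sides are equal. If $\ell<j$, the inequality follows from
$$C(q^\ell-q^j)=C(1-q)\sum_{i=\ell}^{j-1}q^i\ge\frac{j-\ell}{j}\ge\chi\Big(1-\frac{\ell}{j}\Big).\qquad\square$$

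For the lower bound we need another description of $\beta=\beta(q)$. Put $\mu=q/(1-q)$. The ratio of consecutive terms in the definition of $\beta$ is $(j+1)q/j$, which is at least $1$ exactly when $j\le\mu$. So the maximum is attained at $j=\lfloor\mu\rfloor+1$. For this $j$, let $m$ be the random variable on $\{j-1,j\}$ with mean $\mu$. Then
$$\mathrm E[q^m]=q^{j-1}\big(1-(\mu-j+1)(1-q)\big)=j(1-q)q^{j-1}=\beta.\tag{3.1}$$
Jensen's inequality gives $\beta\ge q^\mu=(1+1/\mu)^{-\mu}>1/e$. Since also $\beta\le q^{\mu-1}$, we have $\beta\to1/e$ as $q\to1$.

**LEMMA 3.2.** *For every $q\in(0,1)$ and $\epsilon>0$, there are a deterministic acyclic graph and a constraint with sentiment gap at least $1/\beta(q)-\epsilon$.*

*Proof.* Let $j$ and $m$ be as in (3.1), let $R$ be large, and put $L=R+j$. A *market* is a path $u_1\to\dots\to u_L$ with $B$ leaves attached to $u_L$. Put $y_i=q^{L-i+2}$. This is the probability that the coins of $u_i,\dots,u_L$ and of a given leaf are all good.

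Consider the following policy in one market. Seed $u_1$ at step $0$. Whenever a node $u_i$ with $i\le R$ is seeded, draw a fresh copy of $m$. If the first negative node among $u_i,u_{i+1},\dots$ is $u_{i+s-1}$ with $s\le m$, seed $u_{i+s}$ in the step after that negative node is activated. In all other cases, including $i>R$, place no more seeds.

Let $w_i=y_i\Pr[u_i\text{ is seeded}]$. A leaf is positive exactly when all coins from some seeded $u_i$ to that leaf are good. Such a $u_i$ must be the last seed, so these events are disjoint. By (F), the leaf is positive with probability $A=\sum_iw_i$.

A seed at $u_i$ with $i\le R$ is followed by one at $u_{i+s}$ with probability $q^{s-1}(1-q)\Pr[m\ge s]$. Multiplying by $y_{i+s}/y_i=q^{-s}$ gives
$$\kappa_s=\Pr[m\ge s]/\mu,$$
which is a probability distribution on $\{1,\dots,j\}$. Hence $w_i/y_1$ is the probability that $i$ is visited by a walk that starts at $1$, has increments distributed as $\kappa$, and stops on exceeding $R$. This walk visits exactly one position above $R$ and at least $R/j$ other positions. Therefore
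$$\sum_{i>R}w_i=y_1\le \frac jR\,A.$$

Let $Y=y_i$, where $u_i$ is the last seed. By (3.1), a seed at a position $i\le R$ is the last with probability $\beta$. So
$$\mathrm E[Y]=\beta\sum_{i\le R}w_i+\sum_{i>R}w_i\le(\beta+j/R)A.$$

Now take $M$ disjoint markets and fix $\delta>0$. The *cost* of a set of path nodes is the sum, over the markets it meets, of the largest $y_i$ among its nodes in that market. Let $\mathcal F$ consist of the sets of path nodes of cost at most $(1+\delta)M\,\mathrm E[Y]$. This family is closed under subsets. By Lemma 2.2,
$$\mathrm{OPT}_{bl}\le(1+\delta)MB(\beta+j/R)A+ML.$$

Run the policy above independently in all markets, and stop seeding if the next seeds would violate $\mathcal F$. By the law of large numbers, the probability of stopping in this way tends to zero as $M\to\infty$. Thus $\mathrm{OPT}_{aw}\ge MB(A-o(1))$. Choosing $R$ large and $\delta$ small, and then $M$ and $B$ large, proves the lemma. □

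The two lemmas give the exact worst case.

**THEOREM 3.1.** *For every influence graph, downward-closed constraint, and $q\in(0,1)$,*
$$\mathrm{OPT}_{bl}\ge\beta(q)\,\mathrm{OPT}_{aw},\qquad\text{where }\beta(q)>1/e.$$
*For every $q$, the constant $\beta(q)$ is the best that holds for all graphs and downward-closed constraints.*

*Proof.* Given an aware policy, a blind policy draws its own private coin for every node. From the observed parents and the private coins it computes fictitious opinions, and it runs the aware policy on them. Its seeds and routes have the same joint distribution as those of the aware policy, so it is feasible. Its value is $\sum_v\mathrm E[q^{\ell(v)}]$ by Lemma 2.2. By Lemma 3.1, this is at least $\beta(q)$ times the value of the aware policy. Tightness is Lemma 3.2. □

**Remark.** A company that responds to invented complaints, generated at the correct rate, thus keeps more than $1/e$ of the value of responding to real ones. The proof conditions on $G'$, so it applies to any distribution of live edges that is independent of the coins.

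## 4 Seed Selection in Deterministic Graphs

In this section $G$ is deterministic and the constraint is a budget of $k$ seeds. By Lemma 2.2, the gap is $\mathrm{OPT}_{aw}/\mathrm{OPT}_{st}$. Write $y_{uv}=q^{d(u,v)+1}$, so that $\sigma(S)=\sum_v\max_{u\in S}y_{uv}$.

### 4.1 A static algorithm

We begin with two restrictions that every aware policy obeys.

**LEMMA 4.1.** *For an aware policy, let $x_u$ be the probability that $u$ is seeded. Let $g_{uv}$ be the probability that $v$ is positive and its route starts at $u$. Then $g_{uv}\le x_uy_{uv}$, and for every integer $i\ge0$,*
$$\sum_{u:\,d(u,v)\ge i}g_{uv}\le q^{i+1}.$$

*Proof.* If the final route of $v$ starts at $u\in S_t$, then by Lemma 2.1 it equals $P_t$. The event that $u\in S_t$ and $P_t$ starts at $u$ is determined by $\mathcal H_t$. On this event, $P_t$ has at least $d(u,v)+1$ nodes, all neutral at the beginning of step $t$. Applying (F) and summing over $t$ gives the first inequality.

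For the second, it suffices to bound the probability that $v$ is positive and $\ell(v)\ge i+1$. Let $T$ be the first step with $r_T\le i+1$. On the event in question, $T$ is finite. Any restart after $T$ would produce a route with at most $i$ nodes, so there is none, and $P_T$ is the final route.

If there is a restart at $T$, then $r_T=\ell(v)\ge i+1$. Otherwise $T\ge1$ and $r_T=r_{T-1}-1\ge i+1$. In both cases $r_T=i+1$, and the coins of these $i+1$ neutral nodes must all be good. The event $\{T=t,\ r_t=i+1\}$ is determined by $\mathcal H_t$, so we again apply (F) and sum over $t$. □

Consider the following linear program, with a variable $z_{uv}$ for each pair at finite distance:
$$
\begin{aligned}
\text{maximize}\quad&\sum_{u,v}y_{uv}z_{uv}\\
\text{subject to}\quad&\sum_ux_u=k,\qquad 0\le z_{uv}\le x_u\le1,\\
&\sum_{u:\,d(u,v)\ge i}y_{uv}z_{uv}\le q^{i+1}\qquad(v\in V,\ 0\le i<n).
\end{aligned}\tag{4.1}
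$$
Let $\lambda$ be its optimum. Given an aware policy, set $z_{uv}=g_{uv}/y_{uv}$, and increase the $x_u$ if necessary until they sum to $k$. Lemma 4.1 shows that this solution is feasible, so $\lambda\ge\mathrm{OPT}_{aw}$.

Let $F(x)$ be the expectation of $\sigma(S)$ when $S$ contains each $u$ independently with probability $x_u$.

**LEMMA 4.2.** *Every feasible solution of (4.1) satisfies $F(x)\ge\frac12\sum_{u,v}y_{uv}z_{uv}$.*

*Proof.* Fix $v$, and list the nodes that reach it as $u_1,u_2,\dots$ in order of nonincreasing distance. Write $y_i=y_{u_iv}$, $z_i=z_{u_iv}$, and $\Gamma_i=\sum_{h\le i}y_hz_h$. The last constraint of (4.1) gives $\Gamma_i\le y_i$.

Select each $u_i$ independently with probability $z_i$. Let $f_i$ be the expected maximum of $y_h$ over the selected indices $h\le i$, where an empty maximum is zero. We claim that $f_i\ge\Gamma_i/2$. This holds for $i=0$, and by induction
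$$f_i=(1-z_i)f_{i-1}+z_iy_i\ge\frac{\Gamma_i}{2}+\frac{z_i(y_i-\Gamma_{i-1})}{2}\ge\frac{\Gamma_i}{2}.$$
Raising the selection probabilities from $z_i$ to $x_{u_i}$ cannot decrease the expected maximum. Summing over $v$ completes the proof. □

The recurrence for $f_i$, with $x_{u_i}$ in place of $z_i$, also evaluates $F$ exactly. Algorithm 1 applies pipage rounding [1, 6] to an optimal solution.

**Algorithm 1** StaticSeeds$(G,k,q)$

```
solve (4.1) and let x be the optimal seed vector
while x has two fractional coordinates u and w do
    shift mass between x_u and x_w, keeping their sum fixed,
    until one is integral; take the direction with the larger F
end while
output S = {u : x_u = 1}
```

Since $\sigma$ is submodular, $\partial^2F/\partial x_u\partial x_w\le0$. Since $F$ is also multilinear, it is convex along each segment used by the algorithm, so $F$ never decreases. The coordinates always sum to $k$, so after at most $n$ iterations all are integral. The output has $k$ nodes and satisfies
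$$\sigma(S)\ge\lambda/2\ge\mathrm{OPT}_{aw}/2.\tag{4.2}$$

### 4.2 A matching lower bound

We construct a graph in which one seed can repair all the damage done in one stage of the cascade. The available repairs necessarily overlap, so a static policy cannot combine them efficiently.

**LEMMA 4.3.** *For every $\epsilon>0$ there is a budget $k$ such that, for every $q$ sufficiently close to $1$, some deterministic acyclic graph has $\mathrm{OPT}_{aw}\ge(2-\epsilon)\mathrm{OPT}_{st}$.*

*Proof.* Fix $h>0$ and an integer $R\ge1$. Put
$$k=R+1,\quad\rho=e^{-h},\quad H=\Big\lfloor\frac{h}{\ln(1/q)}\Big\rfloor,\quad\eta=\frac hH,\quad\Lambda=H+R+2.$$
As $q\to1$ we have $H\to\infty$, so we may assume $k\eta<1$. Note that $\eta>1-q$ and $q^\Lambda\le\rho$. For each $q$ we choose a sufficiently large integer $N$, and then a sufficiently large multiple $W$ of $N^{RH}$. Below, $o(1)$ refers to $q\to1$ with $h$ and $R$ fixed.

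*The graph.* The root is the only *checkpoint* of level $0$. For $i=1,\dots,R$, each checkpoint of level $i-1$ is the root of a complete $N$-ary out-tree of height $H$, called a tree of *stage* $i$. From each leaf of that tree, a path of $R+2$ edges leads to a new checkpoint of level $i$. For each level $i\ge1$, we add $W$ *customers* and divide them equally among the checkpoints of that level, as pendant out-neighbors. The word "child" will refer only to the $N$-ary trees.

A *pattern* of stage $i$ marks at most $\eta N$ children of each internal node of the stage-$i$ trees. For each pattern we add a *relay* node. It has no in-edges, and it has an edge to every level-$i$ checkpoint below a marked node.

*An aware policy.* Seed the root at step $0$, and one relay of stage $i$ at step $t_i=i\Lambda-i-1$ for each $i$. By induction, every level-$i$ checkpoint is activated between steps $i\Lambda-i$ and $i\Lambda$. Indeed, the relay reaches its out-neighbors at step $i\Lambda-i$, while influence from level $i-1$ arrives between steps $i\Lambda-i+1$ and $i\Lambda$. In particular, the relay becomes the parent of all its out-neighbors.

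All stage-$i$ tree nodes are activated by step $(i-1)\Lambda+H<t_i$. The policy can therefore choose the relay whose pattern is as follows. At each positive internal node with at most $\eta N$ negative children, mark those children. Mark nothing else.

Fix a customer, and consider two conditions.

1. The coins of the root, the seeded relays, the customer, and the at most $R(R+2)$ nodes above the customer that follow a tree leaf on a connecting path are all good.
2. Each of the at most $RH$ internal tree nodes above the customer has at most $\eta N$ children with bad coins.

The first condition fails with probability at most $(R^2+3R+2)(1-q)=o(1)$. Since $\eta>1-q$, the second fails with probability $o(1)$ for large enough $N$.

Under these conditions every checkpoint above the customer is positive, by induction on its level. If the tree path from the preceding checkpoint is entirely positive, then each possible parent of the checkpoint is positive. Otherwise the first negative node on that tree path is marked, so the parent is the relay, which is positive. Hence the customer is positive, and
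$$\mathrm{OPT}_{aw}\ge(1-o(1))RW.$$

*Static seed sets.* Let $|S|\le k$. Let $n_i$ be the number of stage-$i$ relays in $S$, with $n_i=0$ for $i\le0$. By subadditivity we can bound the contributions of different kinds of seeds separately.

The number of non-customers does not depend on $W$, so we may take it to be $o(W)$. The root contributes at most $W\sum_{i\ge1}\rho^i$ positive customers in expectation. A seed that is neither the root nor a relay reaches at most $W/N$ customers per level, so these seeds contribute $o(W)$.

To bound the relays, choose a uniform customer of level $i$ by descending from the root and taking a uniform child at every internal tree node. Let $s^*$ be the least $s\ge0$ such that a stage-$(i-s)$ relay in $S$ reaches this customer, with $s^*=\infty$ if there is none. Such a relay is at distance at least $s\Lambda$ from the customer. So the relays contribute at most
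$$\rho^{s^*}=\sum_{s\ge0}(1-\rho)\rho^s\,\mathbf 1[s^*\le s].$$
At each branching in stage $j$, whatever the preceding choices, the descent meets a node marked by a relay of $S$ with probability at most $n_j\eta$. Therefore, uniformly in $S$, $i$, and $s$,
$$\Pr[s^*>s]\ge\prod_{j=i-s}^{i}\Big(1-\frac{n_jh}{H}\Big)^H=\rho^{\,n_{i-s}+\dots+n_i}-o(1).$$
The average of $n_{i-s}+\dots+n_i$ over $i=1,\dots,R$ is at most $(s+1)(1+1/R)$. The function $t\mapsto1-\rho^t$ is increasing and concave, so
$$\frac{\sigma(S)}{RW}\le\sum_{s\ge0}(1-\rho)\rho^s\Big(1-\rho^{(s+1)(1+1/R)}\Big)+\frac{\rho}{(1-\rho)R}+o(1).$$
As $R\to\infty$, the sum of the first two terms tends to
$$1-\frac{(1-\rho)\rho}{1-\rho^2}=\frac1{1+\rho}.$$
Choosing $h$ small, then $R$ large, and then $q$ close to $1$ proves the lemma. □

Combining (4.2) with Lemmas 2.2 and 4.3 gives the following result.

**THEOREM 4.1.** *On deterministic graphs with a budget of $k$ seeds, the sentiment gap is at most $2$. Its supremum over graphs and budgets tends to $2$ as $q\to1$. For rational $q$, Algorithm 1 computes in polynomial time a static seed set of value at least $\mathrm{OPT}_{aw}/2$.*

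### 4.3 The greedy algorithm

The greedy algorithm used in [7] repeatedly adds the node with the largest increase in $\sigma$. Its $1-1/e$ guarantee and Theorem 4.1 together give a ratio of about $0.316$ against aware policies. A direct comparison gives more.

**THEOREM 4.2.** *On deterministic graphs with a budget of $k$ seeds, the greedy seed set has value at least $0.4\,\mathrm{OPT}_{aw}$.*

*Proof.* Let $(x,z)$ be optimal for (4.1). For the current greedy set $S$, put $\theta_v=q^{d(S,v)+1}$. Adding $u$ gains $\sum_v(y_{uv}-\theta_v)^+$. Since $\sum_ux_u=k$ and $z_{uv}\le x_u$, the largest gain $\Delta$ satisfies
$$k\Delta\ge\sum_v\sum_uz_{uv}(y_{uv}-\theta_v)^+.$$
Fix $v$, use the notation of Lemma 4.2, and put $\lambda_v=\sum_uy_{uv}z_{uv}$. Because $y_i\ge\Gamma_i$, the inner sum is
$$\sum_i(\Gamma_i-\Gamma_{i-1})\Big(1-\frac{\theta_v}{y_i}\Big)^+\ge\int_0^{\lambda_v}\Big(1-\frac{\theta_v}{s}\Big)^+ds=\int_0^1\Big(\lambda_v-\frac{\theta_v}{s}\Big)^+ds.$$
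Summing over $v$ gives
$$k\Delta\ge\int_0^1\Big(\lambda-\frac{\sigma(S)}s\Big)^+ds=\lambda\,\varphi\Big(\frac{\sigma(S)}\lambda\Big),\qquad\varphi(t)=1-t+t\ln t.$$
The function $\varphi$ is positive and decreasing on $[0,1)$. If the greedy value after $i$ rounds is $\alpha_i\lambda$, then $\alpha_{i+1}-\alpha_i\ge\varphi(\alpha_i)/k$. If $\alpha_k\le0.4$, it follows that
$$1\le\sum_{i=0}^{k-1}\frac{\alpha_{i+1}-\alpha_i}{\varphi(\alpha_i)}\le\int_0^{0.4}\frac{dt}{\varphi(t)}\le\frac1{20}\sum_{i=1}^{8}\frac1{\varphi(i/20)}<0.995,$$
a contradiction. □

## 5 Further Model Extensions

Chen et al. [7] also consider giving each node its own quality factor, and they report that submodularity is lost. In this extension the coin of a node $w$ is good with probability $q_w$. We show that the constant bound on the sentiment gap is lost as well. With a common $q$, an untested route that is shorter is also more reliable, so a blind policy benefits from it too. With two quality factors, length and reliability can be separated.

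**THEOREM 5.1.** *Let $0<q_1<q_2\le1$, $k\ge1$, and $\epsilon>0$. There is a deterministic acyclic graph, with every quality factor in $\{q_1,q_2\}$, whose sentiment gap under a budget of $k$ seeds is at least $k-\epsilon$.*

*Proof.* By Dirichlet's approximation theorem applied to $\ln q_2/\ln(q_1/q_2)$, there are integers $b\ge0$ and $D\ge2$, with $D$ arbitrarily large, such that $\gamma=q_2^{-D}(q_1/q_2)^b$ is arbitrarily close to $1$. For $i=1,\dots,k$, put
$$L_i=L-(i-1)D,\qquad a_i=D+(i-1)b,$$
where $L$ is large enough that $L_k\ge a_k$.

Create $N$ *hubs*, each with $B$ leaves. For each $i$ and each set $X$ of hubs, create a source $s_{i,X}$ with a private path to every hub in $X$. Each such path has $L_i$ nodes, counting the source but not the hub. Its first $a_i$ nodes have quality $q_1$. All other nodes in the graph have quality $q_2$. The coins on the path are all good with probability $\pi_i=q_1^{a_i}q_2^{L_i-a_i}$, and $\pi_{i+1}=\gamma\pi_i$.

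The aware policy makes its $i$th attempt by seeding $s_{i,X_i}$ at step $(i-1)(D-1)$. The set $X_1$ contains all hubs. The set $X_{i+1}$ contains the hubs of $X_i$ whose path in attempt $i$ has a negative node among its first $D-1$ nodes. These nodes are observed before attempt $i+1$ begins. Attempt $i$ reaches its hubs at step $L-i+1$, so each hub is activated by the last attempt aimed at it.

A given hub lies in $X_i$ with probability $(1-q_1^{D-1})^{i-1}$. If its path in that attempt is entirely good, no further attempt is aimed at it. Thus
$$\mathrm{OPT}_{aw}\ge NBq_2^2\sum_{i=1}^k(1-q_1^{D-1})^{i-1}\pi_i.$$

Under a blind policy the routes are independent of the coins. Conditional on a route that starts at a source, a leaf is positive with probability at most $q_2^2\max_i\pi_i$. Every other seed reaches the leaves of at most one hub. Hence
$$\mathrm{OPT}_{bl}\le NBq_2^2\max_i\pi_i+kB+n_0,$$
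where $n_0$, the number of nodes other than the $NB$ leaves, does not depend on $B$. Choosing $D$ large with $\gamma$ close to $1$, then $N$ large, and then $B$ large proves the theorem. □

Two questions remain for the original model with a budget of $k$ seeds. The first is whether random edges can raise the gap above $2$; Theorem 3.1 shows that they cannot raise it above $e$. The second is the exact worst-case gap on deterministic graphs for a fixed $q$, which our results bound by $\min(2,1/\beta(q))$.
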